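\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\w}{\boldsymbol{w}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\g}{\boldsymbol{g}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Convergence of alpha-SVRG under Strong Convexity \\ by a Single Induction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $\alpha$-SVRG algorithm scales the control variate of SVRG by a coefficient $\alpha\in[0,1]$, and so ranges from SGD to SVRG. Xiao, Park and Vlaski bounded its mean-square error on strongly convex risks by solving one recursion inside each epoch and a second one across epochs. We give a shorter, self-contained proof that solves neither. It rests on the observation that the error bound one expects for SGD shrinks by less than a factor of three during the lifetime of a snapshot. That bound can therefore be verified for $\alpha$-SVRG directly, by one induction on the iteration index. The argument yields their theorem in full, with a better rate, a smaller steady-state term, and no lower limit on the snapshot period.
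\end{abstract}

\section{Introduction}
Given data $x_1,\dots,x_N$ and a differentiable loss $Q$, empirical risk minimization seeks the model
\begin{align}\label{eq:objective}
    w^o=\arg\min_{w\in\mathbb{R}^M}J(w),\quad J(w)=\frac1N\sum_{n=1}^N Q(w;x_n).
\end{align}
Stochastic gradient descent (SGD) uses one sample per iteration, and at a constant learning rate it generally reaches only a neighborhood of $w^o$ \cite{sayed}. The \emph{stochastic variance reduced gradient} (SVRG) method \cite{johnson} removes the residual error through a correction computed at a stored \emph{snapshot}. Yin et al.\ \cite{yin} multiply this correction by $\alpha\in[0,1]$. Starting from a fixed $w_0$, their method, $\alpha$-SVRG, runs
\begin{align}
    \w_{i+1}&=\w_i-\mu\g_i,\label{eq:update}\\
    \g_i&=\nabla Q(\w_i;\x_i)-\alpha\nabla Q(\bar{\w}_i;\x_i)+\alpha\nabla J(\bar{\w}_i).\nonumber
\end{align}
Here $\mu>0$ is the learning rate, the samples $\x_i$ are drawn independently and uniformly from the data, and boldface marks random quantities. The snapshot is refreshed every $m\ge1$ iterations, so that $\bar{\w}_i=\w_s$ with $s=m\lfloor i/m\rfloor$.

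Xiao, Park and Vlaski \cite{xiao} proved a convergence theorem for \eqref{eq:update} that covers every $\alpha$, and theirs is the only proof of it that we know. It extends the epoch-by-epoch analysis of SVRG found in \cite{sayed} and, for convex losses, in Tan et al.\ \cite{tan}. Lyapunov arguments that free the epoch length are available for modified algorithms, in which the snapshot is a weighted average \cite{raj,sebbouh} or is refreshed at random times \cite{kovalev}. In the latter setting, Gorbunov et al.\ \cite[App.~A.15]{gorbunov} also treat an interpolation with SGD.

Here we leave the algorithm unchanged and regard the snapshot as a delayed iterate. Comparing a delayed recursion with a geometric sequence is the classical idea behind Halanay-type inequalities \cite{liz}. Feyzmahdavian and Johansson \cite{feyz} develop it for asynchronous optimization, and show in a related setting that short delays leave the rate intact. The delay viewpoint has also been used for incremental aggregated gradients \cite{gurbuz} and for SAG and SAGA \cite{zhu}. Our contribution is to notice that the hypothesis $\mu<1/(m\nu)$ of \cite{xiao}, with $\nu$ the strong convexity constant, is just such a short-delay condition, and that it makes the epoch analysis unnecessary. None of the cited results is used in our proofs.

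\section{Preliminaries}
We first fix the setting and state the theorem to be proved.

\subsection{Regularity Conditions}
\begin{assumption}[Smooth losses]\label{as:lip}
For each $n$, the gradient $\nabla Q(\cdot\,;x_n)$ is $\delta_n$-Lipschitz. We write
\begin{align}
    \delta^2=\frac1N\sum_{n=1}^N\delta_n^2,\qquad
    \sigma^2=\frac1N\sum_{n=1}^N\|\nabla Q(w^o;x_n)\|^2.
\end{align}
\end{assumption}

\begin{assumption}[Strongly convex risk]\label{as:sc}
There is $\nu>0$ such that, for all $w$ and $w'$,
\begin{align}\label{eq:sc}
    J(w')\ge J(w)+\nabla J(w)^\top(w'-w)+\frac\nu2\|w'-w\|^2.
\end{align}
\end{assumption}

These are the conditions of \cite{xiao}.\footnote{In \cite{xiao}, $J$ is assumed $\nu$-strongly convex, but \eqref{eq:sc} is displayed only at $w=w^o$. The proof there uses the usual meaning, and the displayed case alone would not suffice. For $N=1$ and $\nu=2$, the risk $w^2+6\sin^2w$ satisfies that case, yet it has a stationary point in $(\pi/2,3\pi/4)$ from which \eqref{eq:update} never moves.} The individual losses need not be convex. Adding \eqref{eq:sc} for the pairs $(w,w^o)$ and $(w^o,w)$, with $\nabla J(w^o)=0$, gives the only consequence we need:
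\begin{align}\label{eq:mono}
    (w-w^o)^\top\nabla J(w)\ge\nu\|w^o-w\|^2.
\end{align}
Since $\nabla J$ is $\delta$-Lipschitz, \eqref{eq:mono} also shows that $\nu\le\delta$.

\subsection{Known Convergence Guarantee}
\begin{theorem}[Xiao, Park and Vlaski {\cite[Thm.~3]{xiao}}]\label{th:known}
Let Assumptions~\ref{as:lip} and~\ref{as:sc} hold, let $\alpha\in[0,1]$, and suppose that
\begin{align}\label{eq:oldcond}
    \mu<\min\Big\{\frac{\nu}{(2\alpha+7)\delta^2},\frac1{m\nu}\Big\},\qquad m>\frac{16\alpha\delta^2}{\nu^2}.
\end{align}
Then, for every integer $k\ge0$,
\begin{align}\label{eq:oldbound}
    \E\|w^o-\w_{km}\|^2&\le\Big((1-\mu\nu)^m+\frac{8\alpha\mu\delta^2}{\nu}\Big)^k\|w^o-w_0\|^2\nonumber\\
    &\quad+\frac{3(1-\alpha)\mu\sigma^2}{\nu-8\alpha\mu\delta^2}.
\end{align}
\end{theorem}

\section{Convergence Analysis of $\alpha$-SVRG \\ by a Single Induction}\label{sec:main}
Throughout, Assumptions~\ref{as:lip} and~\ref{as:sc} hold and $\alpha\in[0,1]$. The statements below, and Theorem~\ref{th:known} with them, are proved in Sec.~\ref{sec:proofs}.

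\begin{lemma}[Second moment of the $\alpha$-SVRG gradient]\label{lem:moment}
Fix $w$ and $\bar w$, and draw $\x$ uniformly from the data. Then $\g=\nabla Q(w;\x)-\alpha\nabla Q(\bar w;\x)+\alpha\nabla J(\bar w)$ satisfies
\begin{align}
    \E\|\g\|^2&\le2\delta^2\|w^o-w\|^2+2\alpha\delta^2\|w^o-\bar w\|^2\nonumber\\
    &\quad+2(1-\alpha)\sigma^2.
\end{align}
\end{lemma}

\begin{theorem}[Convergence of $\alpha$-SVRG at every iteration]\label{th:main}
Let $m\ge1$ and $\mu\le\nu/((2+6\alpha)\delta^2)$, and set $\rho=1-\min\{\mu\nu,1/m\}$. Then, for every $i\ge0$,
\begin{align}\label{eq:main}
    \E\|w^o-\w_i\|^2\le\rho^i\|w^o-w_0\|^2+\frac{2(1-\alpha)\mu\sigma^2}{\nu}.
\end{align}
\end{theorem}

Under \eqref{eq:oldcond} we have $\rho=1-\mu\nu$, and each term of \eqref{eq:main} is at most its counterpart in \eqref{eq:oldbound}.

\begin{corollary}[Iteration complexity of $\alpha$-SVRG]\label{cor:complexity}
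Given $\epsilon>0$, choose $\mu=1/(\nu K)$, where
\begin{align}\label{eq:K}
    K=\max\Big\{\frac{(2+6\alpha)\delta^2}{\nu^2},\frac{4(1-\alpha)\sigma^2}{\epsilon\nu^2}\Big\}.
\end{align}
Then $\E\|w^o-\w_i\|^2\le\epsilon$ whenever
\begin{align}\label{eq:complexity}
    i\ge\max\{m,K\}\,\ln\big(2\|w^o-w_0\|^2/\epsilon\big).
\end{align}
\end{corollary}

\subsection{Take-Away}
Our proof and that of \cite{xiao} both pass through a one-step error recursion. The savings come on both sides of it.

To reach the recursion, \cite{xiao} imports a variance bound for SGD, applies Jensen's inequality with a free parameter, and then splits the distance to the snapshot. We write the gradient estimate as a sum of three terms and apply Jensen's inequality once.

To conclude from the recursion, \cite{xiao} (\emph{i}) sums a geometric series within an epoch; (\emph{ii}) shows that the resulting factor is below one, using a Taylor estimate and the lower limit on $m$; (\emph{iii}) sums a second series over epochs; and (\emph{iv}) simplifies the quotient that results. We replace these four steps by the inequality $(1-1/m)^{m-1}\ge1/3$ and the induction step \eqref{eq:induction}. No series is summed and no Lyapunov function is built.

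The induction also shows why the term $8\alpha\mu\delta^2/\nu$ in \eqref{eq:oldbound} is unnecessary. The snapshot error obeys the same bound as the current error, up to a factor of three. It is therefore absorbed by the condition on $\mu$, just as the iterate-dependent noise of SGD is.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:moment}}
We center the gradients at $w^o$, as in \cite{johnson}. The vector $\bd(w)=\nabla Q(w;\x)-\nabla Q(w^o;\x)$ has mean $\nabla J(w)$, and Assumption~\ref{as:lip} gives $\E\|\bd(w)\|^2\le\delta^2\|w^o-w\|^2$. In this notation,
\begin{align}\label{eq:split}
    \g=\bd(w)+\alpha\big(\E\bd(\bar w)-\bd(\bar w)\big)+(1-\alpha)\nabla Q(w^o;\x).
\end{align}
The weights $1$, $\alpha$ and $1-\alpha$ sum to $2$, so Jensen's inequality yields
\begin{align*}
    \E\|\g\|^2&\le2\E\|\bd(w)\|^2+2\alpha\E\|\bd(\bar w)-\E\bd(\bar w)\|^2\\
    &\quad+2(1-\alpha)\sigma^2.
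\end{align*}
The variance of $\bd(\bar w)$ is at most its second moment, and the lemma follows. \hfill$\square$

\subsection{Proof of Theorem~\ref{th:main}}
Put $a_i=\E\|w^o-\w_i\|^2$ and $S=2(1-\alpha)\mu\sigma^2/\nu$. We must show that $a_i\le b_i$, where $b_i=\rho^ia_0+S$.

Fix $i$, and let $s=m\lfloor i/m\rfloor$ be the time of its snapshot. Given $\w_0,\dots,\w_i$, the mean of $\g_i$ is $\nabla J(\w_i)$. Expanding the square, then using \eqref{eq:mono} and Lemma~\ref{lem:moment} conditionally, we get
\begin{align}\label{eq:step}
    a_{i+1}&=a_i-2\mu\E\big[(\w_i-w^o)^\top\nabla J(\w_i)\big]+\mu^2\E\|\g_i\|^2\nonumber\\
    &\le(1-2\mu\nu+2\mu^2\delta^2)a_i+2\alpha\mu^2\delta^2a_s+\mu\nu S.
\end{align}
The coefficient of $a_i$ is at least $(1-\mu\nu)^2\ge0$, because $\delta\ge\nu$.

Next, $b_s\le3b_i$. This is trivial if $s=i$. Otherwise $1\le i-s\le m-1$, and it follows from $\rho\ge1-1/m$, which gives
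\begin{align}\label{eq:age}
    \rho^{s-i}\le\Big(1+\frac1{m-1}\Big)^{m-1}\le e<3.
\end{align}

Now we induct. Clearly $a_0\le b_0$. If $a_j\le b_j$ for all $j\le i$, then $a_i\le b_i$ and $a_s\le3b_i$. Hence \eqref{eq:step} and the condition on $\mu$ give
\begin{align}\label{eq:induction}
    a_{i+1}&\le\big(1-2\mu\nu+(2+6\alpha)\mu^2\delta^2\big)b_i+\mu\nu S\nonumber\\
    &\le(1-\mu\nu)b_i+\mu\nu S\nonumber\\
    &=(1-\mu\nu)\rho^ia_0+S\;\le\;b_{i+1},
\end{align}
which completes the induction. \hfill$\square$

\subsection{Proof of Theorem~\ref{th:known}}
Since $\alpha\le1$, both $2+6\alpha$ and $8\alpha$ are less than $2\alpha+7$. Thus \eqref{eq:oldcond} implies that Theorem~\ref{th:main} applies, with $\rho=1-\mu\nu>0$, and that $0<\nu-8\alpha\mu\delta^2\le\nu$. At $i=km$, the right side of \eqref{eq:main} is then at most that of \eqref{eq:oldbound}, term by term. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor:complexity}}
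The first entry in \eqref{eq:K} makes $\mu$ admissible in Theorem~\ref{th:main}, and the second gives $S\le\epsilon/2$. Moreover, $\rho^i\le\exp(-i/\max\{m,K\})$, so \eqref{eq:complexity} gives $\rho^ia_0\le\epsilon/2$. \hfill$\square$

\section{A Closed-Form Example}
The steady-state term can be compared with an exact value. Take the scalar least-squares loss $Q(w;x_n)=\frac\nu2(w-x_n)^2$, for which $w^o$ is the sample mean. The snapshot cancels from \eqref{eq:update}, leaving
\begin{align*}
    \g_i=\nu(\w_i-w^o)+(1-\alpha)\nu(w^o-\x_i).
\end{align*}
Hence $a_{i+1}=(1-\mu\nu)^2a_i+(1-\alpha)^2\mu^2\sigma^2$, and for $\mu\nu<2$,
\begin{align}
    \lim_{i\to\infty}a_i=\frac{(1-\alpha)^2\mu\sigma^2}{\nu(2-\mu\nu)}.
\end{align}
So the order $\mu\sigma^2/\nu$ in \eqref{eq:main} is exact for each fixed $\alpha<1$.

The quadratic dependence on $1-\alpha$ can also be obtained in general. Applying $\|u+v+z\|^2\le3(\|u\|^2+\|v\|^2+\|z\|^2)$ to \eqref{eq:split} replaces the coefficients $2$, $2\alpha$, $2(1-\alpha)$ of Lemma~\ref{lem:moment} by $3$, $3\alpha^2$, $3(1-\alpha)^2$. The same induction then proves \eqref{eq:main} with steady-state term $3(1-\alpha)^2\mu\sigma^2/\nu$, provided that $\mu\le\nu/((3+9\alpha^2)\delta^2)$.

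\section{Conclusion}
The convergence theorem of \cite{xiao} follows from one use of Jensen's inequality and one induction, once the snapshot is viewed as a recent iterate. The proof needs only that the snapshot is fewer than $m$ iterations old, so it applies equally to any deterministic refresh schedule with that property.

\end{document}
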